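# Root-n estimation of a distribution function under heteroscedastic normal errors: exact criteria and borderline minimax constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal measurement errors with a common variance allow only logarithmic rates over Hölder classes. Unequal variances can allow much faster ones. This paper considers normal errors whose standard deviations are observed, bounded, and drawn from a law $H$ independently of the signal. Over Hölder classes of densities, we give a necessary and sufficient condition on $H$ for root-$n$ estimation of the distribution function at a point. We give a second, strictly stronger, necessary and sufficient condition for root-$n$ estimation in the supremum norm. For laws with $H(u)\sim\kappa u\log^\nu(1/u)$ at zero, we find the exact asymptotic minimax risk whenever the root-$n$ rate fails, and show that the Fourier-type estimator attains it. For example, let the standard deviations be uniform on $(0,\bar\sigma)$ and the densities have smoothness $s$ and maximal height $M$. The minimax supremum-norm risk is then asymptotic to $\pi^{-3/4}(s+1)^{-1}(M\bar\sigma/n)^{1/2}\log n$.

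**Keywords:** Distribution function; Measurement errors; Heteroscedasticity; Deconvolution; Exact minimax constant; Confidence bands

## 1. Introduction

Many measurements are reported together with their standard errors. Astronomical velocities come with individual error bars, and clinical readings are averages of unequal numbers of replicates. Some observations are then far more accurate than others, although none may be exact. It is natural to ask how many accurate observations are needed to recover a distribution function at the rate available without errors.

The homoscedastic problem has been studied at length. Normal errors lead to logarithmic rates (Fan, 1991; Dattner and Reiser, 2013). Hall and Lahiri (2008) and Dattner et al. (2011) obtained the root-$n$ rate when the error characteristic function decays like $|t|^{-\gamma}$ with $\gamma<1/2$. Söhl and Trabs (2012) proved a uniform central limit theorem in the same range. Recently, Mynbaev et al. (2026) obtained rates under weaker conditions on the target distribution.

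For heteroscedastic errors, Delaigle and Meister (2008) introduced a density estimator that weights the observations frequency by frequency. Wang et al. (2010) integrated it to estimate the distribution function and bounded the mean squared error. They also studied a simulation extrapolation estimator. Assuming an exact extrapolant, they assigned to it the error-free variance $F(1-F)/n$ and root-$n$ pointwise bands. Confidence bands for the Fourier-type estimator were left open.

In this paper we ask for which laws of the error standard deviation root-$n$ accuracy is possible by any method. For normal errors with observed, bounded standard deviations independent of the signal, and for Hölder densities, we answer this completely, both at a point and in the supremum norm. The two answers differ. The uniform design $\sigma_j\sim U(a,b)$ used in the simulations of Wang et al. (2010) narrowly fails both criteria when $a=0$. For it and for its logarithmic perturbations we obtain exact minimax constants and simultaneous bands of asymptotically smallest width. We know of no earlier criteria or constants of this kind for heteroscedastic deconvolution.

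Some related results come from other models. Exact pointwise constants at the rate $(\log n/n)^{1/2}$ are known in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). Exact supremum-norm constants are known in regression and density estimation (Korostelev, 1993; Korostelev and Nussbaum, 1999), where one resolution level determines the risk. Here a growing number of levels contribute. Our constant has the form of the maximal energy in generalized random energy models (Derrida, 1985; Bovier and Kurkova, 2004), and we borrow the concave majorant and the tree comparison from that subject. Our uniform criterion has the form of the condition of Salem and Zygmund (1954) for random Fourier series.

In section 2, we describe the estimator and state the criteria and the risk bounds. In section 3, we evaluate the bounds for borderline designs. Section 4 is a discussion, and the proofs are in the Appendix.

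## 2. Estimation method and risk bounds

We observe $(Y_j,\sigma_j)$, $j=1,\dots,n$, where
$$Y_j=X_j+\sigma_jZ_j. \tag{1}$$
The $X_j$ have distribution function $F$ and density $f$. We assume the following conditions:

1. All the $X_j$, $\sigma_j$ and $Z_j$ are independent, $Z_j\sim N(0,1)$, and the $\sigma_j$ have a fixed distribution function $H$ on a bounded interval $[0,\bar\sigma]$.
2. For an integer $p\ge0$ and $0<\alpha\le1$, $f$ belongs to the class $\mathcal F$ of densities on $\mathbb R$ with
$$f\le M,\qquad |f^{(p)}(x)-f^{(p)}(y)|\le A|x-y|^\alpha .$$

Put $s=p+\alpha$. We take $M=\sup_{f\in\mathcal F}\|f\|_\infty$, which can always be arranged by lowering $M$. The minimax risks are
$$r_n=\inf_{\tilde F}\sup_{f\in\mathcal F}E\{\tilde F(x_0)-F(x_0)\}^2,\qquad R_n=\inf_{\tilde F}\sup_{f\in\mathcal F}E\|\tilde F-F\|_\infty .$$
The infima are over all estimators, including those that use $H$. By translation, $r_n$ does not depend on $x_0$.

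### 2.1. Fourier-type deconvolution

Let
$$m(t)=Ee^{-\sigma_1^2t^2}=\int_0^\infty 2xe^{-x^2}H(x/|t|)\,dx,\qquad m_n(t)=\frac1n\sum_{j=1}^ne^{-\sigma_j^2t^2}. \tag{2}$$
Take a kernel $K$ whose Fourier transform $\varphi_K$ is smooth, even, supported in $[-1,1]$, equal to one near zero, and satisfies $0\le\varphi_K\le1$. In model (1), the Fourier-type estimator of Wang et al. (2010) is
$$\widehat F(x)=\frac12+\frac1{\pi n}\sum_{j=1}^n\int_0^\infty\frac{\sin t(x-Y_j)}{t}\,\frac{\varphi_K(h_nt)\,e^{-\sigma_j^2t^2/2}}{m_n(t)}\,dt. \tag{3}$$
We truncate it to $[0,1]$ and set
$$h_n=n^{-1/(2s+2)},\qquad L_n=\log\frac1{h_n}=\frac{\log n}{2s+2}.$$
Neither the estimator nor its bandwidth uses $H$.

### 2.2. Root-n estimation

**Theorem 1**—Assume Conditions (1)–(2).

(a) $r_n=O(n^{-1})$ if and only if
$$\int_1^\infty\frac{dt}{t^2m(t)}<\infty. \tag{4}$$

(b) $R_n=O(n^{-1/2})$ if and only if
$$\int_1^\infty\left(\int_u^\infty\frac{dt}{t^2m(t)}\right)^{1/2}\frac{du}{u\sqrt{\log u}}<\infty. \tag{5}$$

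When either condition holds, $\widehat F$ attains the corresponding rate. If (4) fails then $nr_n\to\infty$, and if (5) fails then $\sqrt nR_n\to\infty$.

**Remark 1**—The criteria do not involve $s$, and $H$ need not be regular. If $H(2u)\le CH(u)$ for all $u$, then $m(t)\asymp H(1/t)$ by (2), and (4) becomes $\int_0^1du/H(u)<\infty$. For $H(u)=u^q$ on $[0,1]$, both criteria hold exactly when $q<1$. Root-$n$ estimation is therefore possible even when every observation carries a nondegenerate normal error.

### 2.3. Sharp bounds

Define
$$V(l)=\frac1\pi\int_1^{e^l}\frac{dt}{t^2m(t)},\qquad \Gamma(L)=\int_0^L\sqrt{2\,\overline V_L{}'(l)}\;dl,$$
where $\overline V_L$ is the least concave majorant of $V$ on $[0,L]$. Condition (4) says that $V$ is bounded. By Lemma 1 in the Appendix, $\Gamma$ is bounded under (5) and tends to infinity otherwise. The next theorem needs one more condition:

3. $t^{1+\eta}m(t)\to\infty$ as $t\to\infty$, for every $\eta>0$.

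**Theorem 2**—Assume Conditions (1)–(3).

(a) Uniformly over $f\in\mathcal F$ and $x\in\mathbb R$,
$$nE\{\widehat F(x)-F(x)\}^2\le(1+o(1))MV(L_n)+O(1).$$
If $\Gamma$ is bounded, then $\sup_{\mathcal F}E\|\widehat F-F\|_\infty=O(n^{-1/2})$. If $\Gamma\to\infty$, then
$$\sup_{f\in\mathcal F}E\left(\frac{\sqrt n\,\|\widehat F-F\|_\infty}{\sqrt M\,\Gamma(L_n)}-1\right)_+\to0 .$$

(b) Let $0<\vartheta<1$. If $V\to\infty$, then $nr_n\ge(1-o(1))MV(\vartheta L_n)$. If $\Gamma\to\infty$, then for every $\varepsilon>0$,
$$\inf_{\tilde F}\sup_{f\in\mathcal F}P\left\{\sqrt n\,\|\tilde F-F\|_\infty>(1-\varepsilon)\sqrt M\,\Gamma(\vartheta L_n)\right\}\to1 .$$

**Remark 2**—The proof of (b) perturbs $F$ at all frequencies up to $h_n^{-\vartheta}$ at once. For small $s$, this requires nearly $\sqrt n$ parameters. We avoid a normal approximation in this dimension. An upper bound on the observed information is enough, because an inequality of Hargé (2004) then limits the posterior probability of every convex set.

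## 3. Borderline designs

**Proposition 1**—Assume Conditions (1)–(2), and let $H(u)\sim\kappa u\log^\nu(1/u)$ as $u\downarrow0$, with $\kappa>0$ and $\nu\in\mathbb R$.

(a) The minimax risks have the asymptotic values in Table 1, and $\widehat F$ attains them.

(b) Let $\nu\le2$, let $b_n$ be the resulting asymptotic expression for $R_n$, and let $0<\varepsilon<1$. The band $\widehat F\pm(1+\varepsilon)b_n$ contains $F$ on the whole line with probability tending to one, uniformly over $\mathcal F$. For any band of half-width everywhere at most $(1-\varepsilon)b_n$, the smallest coverage probability over $\mathcal F$ tends to zero.

**Table 1.** Asymptotic equivalents of the normalized minimax risks, with $c=2/(\pi^{3/2}\kappa)$ and $L=L_n$.

| Design | $nr_n/(Mc)$ | $\sqrt n\,R_n/\sqrt{2Mc}$ |
|---|---|---|
| $\nu\le0$ | $L^{1-\nu}/(1-\nu)$ | $L^{1-\nu/2}/\sqrt{1-\nu}$ |
| $0<\nu<1$ | $L^{1-\nu}/(1-\nu)$ | $L^{1-\nu/2}/(1-\nu/2)$ |
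| $\nu=1$ | $\log L$ | $2L^{1/2}$ |
| $1<\nu<2$ | bounded | $L^{1-\nu/2}/(1-\nu/2)$ |
| $\nu=2$ | bounded | $\log L$ |
| $\nu>2$ | bounded | bounded |

**Remark 3**—The case $\nu=0$ covers every $H$ whose density has a finite positive limit at zero. For $\sigma_j\sim U(0,\bar\sigma)$,
$$r_n\sim\frac{M\bar\sigma}{\pi^{3/2}(s+1)}\,\frac{\log n}{n},\qquad R_n\sim\frac{\sqrt{M\bar\sigma}}{\pi^{3/4}(s+1)}\,\frac{\log n}{\sqrt n}.$$
Smoothness changes the constants but not the rates.

**Remark 4**—For $1<\nu\le2$, each value $F(x)$ can be estimated at the root-$n$ rate, with a risk bound uniform in $x$. Yet no simultaneous band of root-$n$ width is valid over $\mathcal F$.

**Remark 5**—For $\nu\le0$, $R_n\sim(2L_nr_n)^{1/2}$, as if there were $1/h_n$ independent normal estimation errors. For $0<\nu\le2$ this value is too large, so a Bonferroni calibration over $1/h_n$ points is not sharp.

## 4. Discussion

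In model (1), root-$n$ estimation is governed by the behavior of $H$ near zero, and the pointwise and uniform problems have different thresholds. In the designs of section 3, the weights of Delaigle and Meister (2008) give the best constant whenever the root-$n$ rate fails.

We have not identified the best constant when the root-$n$ rate holds. The bands of Proposition 1 are optimal to first order and use the class parameters $s$ and $M$. Calibrating them to a prescribed level would require the fluctuations of the supremum. The leading terms exceed the remainders only by logarithmic factors, and we have not studied finite-sample accuracy. Finally, the independence of $\sigma_j$ and $X_j$ matters, because it makes the accurate observations representative of the population.

## References

Adler RJ, Taylor JE. Random Fields and Geometry. Springer; New York: 2007.

Bovier A, Kurkova I. Derrida's generalized random energy models 2: models with continuous hierarchies. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 2004;40:481–495.

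Dattner I, Goldenshluger A, Juditsky A. On deconvolution of distribution functions. Annals of Statistics 2011;39:2477–2501.

Dattner I, Reiser B. Estimation of distribution functions in measurement error models. Journal of Statistical Planning and Inference 2013;143:479–493.

Delaigle A, Meister A. Density estimation with heteroscedastic error. Bernoulli 2008;14:562–579.

Derrida B. A generalization of the random energy model which includes correlations between energies. Journal de Physique Lettres 1985;46:401–407.

Fan J. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics 1991;19:1257–1272.

Golubev GK, Levit BY. Asymptotically efficient estimation in the Wicksell problem. Annals of Statistics 1998;26:2407–2419.

Groeneboom P, Jongbloed G. Isotonic estimation and rates of convergence in Wicksell's problem. Annals of Statistics 1995;23:1518–1542.

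Hall P, Lahiri SN. Estimation of distributions, moments and quantiles in deconvolution problems. Annals of Statistics 2008;36:2110–2134.

Hargé G. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probability Theory and Related Fields 2004;130:415–440.

Korostelev AP. An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory of Probability and its Applications 1993;38:737–743.

Korostelev A, Nussbaum M. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. Bernoulli 1999;5:1099–1118.

Mynbaev K, Martins-Filho C, Brown C. Estimation of distribution functions, their jumps and interval probabilities under measurement error. 2026. arXiv:2608.13152.

Prékopa A. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 1973;34:335–343.

Salem R, Zygmund A. Some properties of trigonometric series whose terms have random signs. Acta Mathematica 1954;91:245–301.

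Söhl J, Trabs M. A uniform central limit theorem and efficiency for deconvolution estimators. Electronic Journal of Statistics 2012;6:2486–2518.

Tropp JA. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 2012;12:389–434.

Wang XF, Fan Z, Wang B. Estimating smooth distribution function in the presence of heteroscedastic measurement errors. Computational Statistics and Data Analysis 2010;54:25–36.

## Appendix

### Preliminaries

Throughout, $\varepsilon>0$ is small and fixed. Constants $C$ may depend on $\varepsilon$ and on other fixed choices, but not on $n$ or $f$. Constants in $O(\varepsilon)$ are absolute. We use the following known results.

- **Bernstein's inequality.** A bounded function $g$ with spectrum in $[-\tau,\tau]$ satisfies $\|g'\|_\infty\le\tau\|g\|_\infty$.
- **Prékopa (1973).** If $\Pi$ has a log-concave density and $D,D'$ are convex, then $\Pi(uD+(1-u)D')\ge\Pi(D)^u\Pi(D')^{1-u}$ for $0<u<1$.
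- **Hargé (2004).** Let $N$ be a Gaussian law on $\mathbb R^d$. Let $N'$ be a law with the same mean and a log-concave density relative to $N$. Then $\int g\,dN'\le\int g\,dN$ for every convex $g$.
- **Tropp (2012).** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\|ES\|\le b$. Then $P\{\|S\|>(1+\varepsilon)b\}\le d\exp\{-\varepsilon^2b/(3B)\}$.
- **Gaussian suprema** (see Adler and Taylor, 2007). Of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique). A supremum deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\varsigma^2)}$, where $\varsigma^2$ is the largest variance.

Fix $L$, and write $\overline V=\overline V_L$ and $a=(\overline V{}')^{1/2}$. Since $V'$ is positive and continuous, $a$ is positive, bounded and nonincreasing. The contact set $\mathcal C=\{V=\overline V\}$ contains $0$ and $L$. On it, $V'=\overline V{}'$ almost everywhere. On each complementary interval, $\overline V$ is linear and has the same total increment as $V$. Hence there is a positive measure $\mu$ on $\mathcal C$ with
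$$a(l)=\mu([l,L]),\qquad \int l\,d\mu(l)=\frac{\Gamma(L)}{\sqrt2},\qquad \int_0^l\frac{V'}{a^2}=l\quad(l\in\mathcal C). \tag{6}$$

**Lemma 1**—

(i) $\Gamma(L)\asymp\int_0^L\{(V(L)-V(l))/l\}^{1/2}dl$, with absolute constants.

(ii) $\int_0^L\sqrt{2V'}\le\Gamma(L)\le\sqrt{2LV(L)}$, and $\Gamma(L)$ does not decrease when $V'$ is increased pointwise.

(iii) For each $\delta>0$, $a(0)\le\delta\Gamma(L)+C_\delta$, uniformly in $L$.

*Proof.* (i) Concavity gives $a(l)^2\le\{V(L)-V(l/2)\}/(l/2)$, which bounds $\Gamma$ from above. Conversely, comparison with the last contact point before $l$ gives
$$V(L)-V(l)\le l\,a(l)^2+\int_l^La^2 .$$
By Minkowski's inequality, $(\int_l^La^2)^{1/2}\le\int(u-l)_+^{1/2}d\mu(u)$. Now use $\int_0^u\{(u-l)/l\}^{1/2}dl=\pi u/2$ and (6).

(ii) Apply the Cauchy–Schwarz inequality on each complementary interval of $\mathcal C$, and then on $[0,L]$. Monotonicity follows from the formula
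$$\overline V{}'(l)=\inf_{0\le u<l}\ \sup_{l\le v\le L}\frac{V(v)-V(u)}{v-u}.$$

(iii) We have $a(0)^2=\sup_{0<l\le L}V(l)/l$. If the supremum is attained at some $l\ge1/\delta$, then $a$ is constant on $[0,l]$ and $\Gamma(L)\ge a(0)/\delta$. Otherwise $a(0)^2\le\sup_{l\le1/\delta}V(l)/l$. ∎

By (i) and monotone convergence, $\Gamma$ is bounded under (5) and tends to infinity otherwise.

### Proof of Theorem 1

We deduce the theorem from Theorem 2, which gives every assertion when Condition 3 holds. Now (5) implies (4). Also (4) implies Condition 3, since
$$\frac1{tm(t)}\le\int_t^\infty\frac{du}{u^2m(u)}.$$
It remains to show that both normalized risks diverge when Condition 3 fails.

In that case $m(t)\le1/t$ for arbitrarily large $t$. Let $H^*=\max(H,H_0)$, where $H_0$ is the uniform distribution function on $[0,\bar\sigma]$. By (2),
$$C^{-1}/t\le m^*(t)\le m(t)+C/t\qquad(t\ge1).$$
So $H^*$ satisfies Condition 3. Whenever $m(t)\le1/t$, the interval $[t,2t]$ contributes at least a fixed positive amount to the integral (4) for $H^*$. Hence (4) and (5) fail for $H^*$, and both normalized risks diverge under $H^*$.

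Data generated under $H^*$ can be turned into data generated under $H$. Draw $\sigma_j\ge\sigma_j^*$ from the monotone coupling and add independent $N(0,\sigma_j^2-\sigma_j^{*2})$ noise. The risks under $H$ are therefore at least as large. ∎

### Proof of Theorem 2(a)

Put $T=1/h_n$ and $L=L_n$. On $[0,T]$, Condition 3 gives $m(t)\ge n^{-1/2}$ for large $n$. Both $m$ and $m_n$ are $\bar\sigma$-Lipschitz. Chernoff's bound on a grid of mesh $1/n$ therefore gives
$$\sup_{0\le t\le T}|m_n(t)/m(t)-1|\le n^{-1/8}$$
outside an event of probability $o(1/n)$. The truncated estimator has error at most one, so this event is negligible. We condition on $\sigma_1,\dots,\sigma_n$ outside it and bound the untruncated estimator.

The conditional mean of (3) is $F*K_{h_n}$. All moments of $K$ of positive order vanish, so Taylor's formula bounds the bias by $Ch_n^{s+1}=Cn^{-1/2}$. We split the centered estimator at frequency $t=1$.

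**Low frequencies.** For large $n$,
$$\frac{1\{t\le1\}\,\varphi_K(h_nt)\,e^{-\sigma_j^2t^2/2}}{t\,m_n(t)}=\frac{e^{-t}}t+g_j(t),\qquad |g_j(t)|\le Ce^{-t}.$$
The sine transform of the first term is $\arctan z$. It contributes a smoothed version of the centered empirical distribution function of the $Y_j$. By symmetrization, its expected supremum is $O(n^{-1/2})$.

The sine transforms of the $g_j$ are bounded in the Sobolev space $H^1(\mathbb R)$. This is a Hilbert space whose norm is translation invariant and dominates $\|\cdot\|_\infty$. By independence, these terms also contribute $O(n^{-1/2})$. All the summands are bounded by $C/n$, so the pointwise variance of the low-frequency part is $O(1/n)$.

**High frequencies, at a point.** Call the remaining centered part $W$. Each $Y_j$ has density at most $M$, so Plancherel's identity gives
$$EW(x)^2\le\frac M{\pi n}\int_1^T\frac{dt}{t^2m_n(t)}=(1+o(1))\frac{MV(L)}n .$$
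This proves the pointwise bound.

**High frequencies, uniformly.** For $l\in\mathcal C$, define
$$\Lambda_{jl}(z)=\frac1{\pi n}\int_1^{e^l}\frac{\sin tz}{t}\,\frac{\varphi_K(h_nt)\,e^{-\sigma_j^2t^2/2}}{a(\log t)\,m_n(t)}\,dt,$$
$$W_l(x)=\sum_j\{\Lambda_{jl}(x-Y_j)-E\Lambda_{jl}(x-Y_j)\}.$$
By (6), $W=\int W_l\,d\mu(l)$.

Fix $l>0$ in $\mathcal C$, and let $v(x)=\sum_jE\Lambda_{jl}(x-Y_j)^2$ and $v=\sum_j\int\Lambda_{jl}^2$. Then
$$v(x)\le Mv,\qquad \int v(x)\,dx=v,\qquad v\le(1+\varepsilon)l/n,$$
where the last inequality uses Plancherel's identity and (6). The summands of $W_l$ are bounded by
$$B_l=\frac Cn\int_1^{e^l}\frac{dt}{t\,m(t)\,a(\log t)} .$$

Take $\lambda=\min\{(2n/M)^{1/2},\varepsilon/B_l\}$. Since $e^z\le1+z+(1+\varepsilon)z^2/2$ for $|z|\le\varepsilon$,
$$E\cosh\lambda W_l(x)-1\le e^{(1+\varepsilon)\lambda^2v(x)/2}-1\le\frac{v(x)}{Mv}\,e^{(1+\varepsilon)^2l}.$$
The second inequality is by convexity. By Bernstein's inequality, $|W_l|\ge(1-\varepsilon)\|W_l\|_\infty$ on some interval of length $\varepsilon e^{-l}$. Integrating the last display over $\mathbb R$ thus gives
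$$E\exp\{\lambda(1-\varepsilon)\|W_l\|_\infty\}\le C\exp\{2(1+\varepsilon)^2l\}.$$
Using $z_+\le e^z$ and $1/\lambda\le(M/2n)^{1/2}+B_l/\varepsilon$, we obtain
$$E\left\{(1-\varepsilon)\|W_l\|_\infty-(1+\varepsilon)^2l\sqrt{2M/n}\right\}_+\le C\{n^{-1/2}+(1+l)B_l\}.$$

Now integrate against $\mu$. By (6) and Condition 3, $\int B_l\,d\mu\le T^{1+o(1)}/n$. This is $o(n^{-1/2}/L)$ because $s>0$. Therefore
$$E\left\{(1-\varepsilon)\sqrt n\,\|W\|_\infty-(1+\varepsilon)^2\sqrt M\,\Gamma(L)\right\}_+\le C\{1+a(0)\}.$$
By Lemma 1(iii), the right side is bounded if $\Gamma$ is bounded, and is $o(\Gamma(L))$ otherwise. Since $\varepsilon$ is arbitrary, the result follows. ∎

### Proof of Theorem 2(b)

We first record a consequence of Hargé's inequality.

**Lemma 2**—Let $\Pi$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-Q}$, where $\nabla^2Q\le\beta^2I$. Let $\xi$ be standard normal. For every compact convex set $D$,
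$$\Pi(D)\le P\{\xi/\beta\in(D-D)/2\}.$$

*Proof.* We may assume that $D$ has positive volume. Let $N_z=N(z,\beta^{-2}I)$, and choose $z$ to maximize $N_z(D)$. The gradient vanishes there, so $N_z(\cdot\mid D)$ has mean $z$. The function
$$g=d\Pi/dN_z\propto\exp\{\beta^2|\theta-z|^2/2-Q(\theta)\}$$
is convex. Hargé's inequality gives $\Pi(D)/N_z(D)\le\int g\,dN_z=1$. Finally, $N_z(D)=N_0(D-z)=N_0(z-D)$, and Prékopa's inequality bounds this by $N_0((D-D)/2)$. ∎

From now on, $L=\vartheta L_n$, $T=e^L$ and $x_0=0$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $P_\sigma$ for convolution with it, with $P_0$ the identity. Put $w(t)=t^2m(t)$. By Condition 3, $w(t)\to\infty$.

**Step 1: a submodel.** Take a member of $\mathcal F$ whose maximum is close to $M$, dilate it slightly, and translate it. This gives a density $f_0$ with $\|f_0\|_\infty<M$, with Hölder constant less than $A$, and with $f_0\ge(1-\varepsilon)M$ on some interval $[-3\rho,3\rho]$. Let $\chi$ be smooth and supported in $[-\rho,\rho]$, with $0\le\chi\le1$ and $\chi=1$ on $[0,\rho/2]$.

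Put $t_k=k\pi/\rho$. For a large constant $\tau_0$, define
$$G_\theta(x)=\sum_{\tau_0\le t_k\le2T}\gamma_k(\theta_k\cos t_kx+\theta_k'\sin t_kx),\qquad \gamma_k^2=\frac1{\rho\,t_k^2\,m(\min(t_k,T))},$$
$$\Delta_\theta=\sqrt{M/n}\;\chi G_\theta,\qquad F_\theta=F_0+\Delta_\theta .$$
The vector $\theta$ has dimension $d=O(T)$. Condition 3 gives $\varsigma^2:=\sum\gamma_k^2\le n^{o(1)}$. Since $m$ is nonincreasing, for large $\tau_0$ we also have
$$\sum_{t_k\ge\tau}\gamma_k^2\ge(1-\varepsilon)\{V(L)-V(\log\tau)\},\qquad\tau_0\le\tau\le T. \tag{7}$$

Fix $0<\eta<(1-\vartheta)/2$ and let $\Theta=\{\theta:\|G_\theta\|_\infty\le n^\eta\}$. This set is compact and convex, and it contains the unit ball for large $n$. On $\Theta$, Bernstein's inequality gives $\|\Delta_\theta^{(i)}\|_\infty\le Cn^{\eta-1/2}T^i$ for $i\le p+2$. The order-$s$ Hölder norm of $\Delta_\theta'$ is therefore at most $Cn^{\eta-1/2}T^{s+1}\to0$. For large $n$ and all $\theta\in\Theta$, it follows that $F_\theta'\in\mathcal F$ and $|\Delta_\theta'|\le\varepsilon f_0$.

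The likelihood relative to $\theta=0$ is $\prod_j(1+\langle\theta,\zeta_j\rangle)$, where
$$\langle\theta,\zeta_j\rangle=\frac{P_{\sigma_j}\Delta_\theta'(Y_j)}{P_{\sigma_j}f_0(Y_j)}=E_0\left\{\frac{\Delta_\theta'(X_j)}{f_0(X_j)}\,\Big|\,Y_j,\sigma_j\right\}.$$
Hence $|\langle\theta,\zeta_j\rangle|\le\varepsilon$ on $\Theta$. Also $|\zeta_j|^2\le CT^2\varsigma^2/n$, which is bounded by a negative power of $n$.

**Step 2: the information.** We show that, for large $\tau_0$,
$$nE_0\langle\theta,\zeta_1\rangle^2\le(1+O(\varepsilon))|\theta|^2\qquad\text{for all }\theta. \tag{8}$$
The expectation equals $\iint(P_\sigma\Delta_\theta')^2/(P_\sigma f_0)\,dy\,dH(\sigma)$. Choose $\sigma_0>0$ so that $P_\sigma f_0(y)\ge(1-2\varepsilon)M$ when $\sigma\le\sigma_0$ and $|y|\le2\rho$.

To treat the other pairs $(\sigma,y)$, note that
$$P_\sigma f_0(y)\ge C^{-1}\sigma\,\phi_\sigma(y-x),\qquad |x|\le\rho,\quad0<\sigma\le\bar\sigma .$$
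This follows by integrating only over the interval of length $\rho$ that starts at $x$ and points towards $y$. By the Cauchy–Schwarz inequality, for each $\sigma$ the other pairs contribute at most
$$C\|\Delta_\theta\|_2^2\,\sup_{|x|\le\rho}\int\sigma^{-5}(y-x)^2\phi_\sigma(y-x)\,dy .$$
Here either $\sigma>\sigma_0$, or the integral is restricted to $|y-x|\ge\rho$. In both cases it is bounded uniformly in $\sigma$. For $\sigma=0$ these pairs contribute nothing. Plancherel's identity now gives
$$nE_0\langle\theta,\zeta_1\rangle^2\le\frac1{1-2\varepsilon}\,\frac1{2\pi}\int w\,|\widehat{\chi G_\theta}|^2+C\|\chi G_\theta\|_2^2. \tag{9}$$
The last term is at most $C|\theta|^2/\inf_{t\ge\tau_0}w(t)$.

For the first term we use that, as $|u|\to\infty$ and uniformly in $t$,
$$\left|\sqrt{w(t)/w(u)}-1\right|\le o(1)\,(1+|t-u|)^3. \tag{10}$$
To see this, note that Jensen's inequality gives $m(v')\le m(v)\le m(v')^{v^2/v'^2}$ for $0<v<v'$, and that $\log(1/m(v'))=O(\log v')$. This proves (10) for $|t-u|\le|u|^{1/2}$. For other $t$, use $w(u)\ge1$ and $\sqrt{w(t)}\le|t|\le2|t-u|^2$.

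Write $G_\theta=\sum c_ke^{it_kx}$, with $k$ of both signs, and let $G^*=\sum c_k\sqrt{w(t_k)}\,e^{it_kx}$. Orthogonality gives
$$\|\chi G^*\|_2^2\le\int_{-\rho}^{\rho}(G^*)^2=2\rho\sum|c_k|^2w(t_k)\le|\theta|^2 .$$
By (10), as $\tau_0\to\infty$,
$$\left|\sqrt{w(t)}\,\widehat{\chi G_\theta}(t)-\widehat{\chi G^*}(t)\right|\le o(1)\sum_k|c_k|\sqrt{w(t_k)}\,(1+|t-t_k|)^3|\widehat\chi(t-t_k)| .$$
Since $\widehat\chi$ decays rapidly, the Cauchy–Schwarz inequality bounds the $L^2$ norm of the right side by $o(1)|\theta|$. With (9), this proves (8).

Under any $\theta\in\Theta$, the density of one observation is at most $1+\varepsilon$ times its density under $\theta=0$. Tropp's inequality, (8) and the bound on $|\zeta_j|$ then give
$$\sum_j\zeta_j\zeta_j^{\top}\le(1+O(\varepsilon))I \tag{11}$$
with probability tending to one, uniformly over $\Theta$.

**Step 3: the posterior.** Take as prior $N(0,\varepsilon^{-1}I)$ conditioned on $\Theta$. Let $\ell(z)=\log(1+z)$ for $z\ge-\varepsilon$, continued to the left by its second-order Taylor polynomial at $-\varepsilon$. Let $\Pi$ be the law on all of $\mathbb R^d$ with density proportional to $e^{-Q}$, where
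$$Q(\theta)=\varepsilon|\theta|^2/2-\sum_j\ell(\langle\theta,\zeta_j\rangle).$$
The posterior is exactly $\Pi(\cdot\mid\Theta)$. The function $Q$ is convex. On the event (11), $\nabla^2Q\le\beta^2I$ with $\beta=1+O(\varepsilon)$.

We claim that $\Pi(\Theta)\to1$ in probability. By Bernstein's inequality, $\|G_\theta\|_\infty$ is at most twice the maximum of $|G_\theta|$ over a grid of $O(T)$ points. A Gaussian tail bound then shows that the prior mass outside $\Theta/2$ is at most $e^{-n^\eta}$ for large $n$. By Markov's inequality, the posterior mass outside $\Theta/2$ is at most $n^{-3}$ with probability tending to one. The function $u\mapsto\Pi(u\Theta)$ is log-concave by Prékopa's inequality, so on this event
$$\Pi(n^2\Theta)\le\Pi(\Theta)\left\{\frac{\Pi(\Theta)}{\Pi(\Theta/2)}\right\}^{2n^2}\le(1+o(1))\,\Pi(\Theta).$$
On the other hand, integration by parts and $z\ell'(z)\le z$ give
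$$d=\int\langle\theta,\nabla Q\rangle\,d\Pi\ge\varepsilon\int|\theta|^2d\Pi-\Big|\sum_j\zeta_j\Big|\int|\theta|\,d\Pi .$$
So $\int|\theta|^2d\Pi\le Cn^2$. Since $\Theta$ contains the unit ball, $\Pi(n^2\Theta)\to1$, and the claim follows.

Let $\|\cdot\|$ denote either the supremum norm or the absolute value at zero. For any estimator $\tilde F$ and any $u>0$, the set $D=\{\theta\in\Theta:\|\tilde F-F_\theta\|\le u\}$ is compact and convex. Moreover $(D-D)/2\subset\{\theta:\|\Delta_\theta\|\le u\}$. Apply Lemma 2 and average over the data. Uniformly in $\tilde F$ and $u$, under the joint law of $\theta$ and the data,
$$P\{\|\tilde F-F_\theta\|>u\}\ge P\{\|\Delta_\xi\|>\beta u\}-o(1). \tag{12}$$

The variable $\Delta_\xi(0)$ is centered normal with variance $M\varsigma^2/n$. Integrate (12) against $2u\,du$ up to an arbitrarily large multiple of its standard deviation. This gives $nr_n\ge(1-o(1))M\varsigma^2/\beta^2$. If $V\to\infty$, the pointwise assertion follows from (7) on letting $\varepsilon\downarrow0$.

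**Step 4: the Gaussian supremum.** Assume $\Gamma\to\infty$, and let $S=\sup_{[0,\rho/2]}G_\xi$. By (12), it suffices to show that $S\ge(1-O(\varepsilon))\Gamma(L)$ with probability tending to one.

Let $\tau_0\le\tau\le T$. The weights $\gamma_k^2\,1\{t_k\ge\tau\}$ are a positive mixture of the weights $t_k^{-2}1\{u\le t_k\le2T\}$ with $u\in[\tau,T]$. This holds because $1/m(\min(t,T))$ is nondecreasing and is constant beyond $T$. For $0<|z|\le\rho/2$, summation by parts gives
$$\Big|\sum_{u\le t_k\le2T}\frac{\cos t_kz}{t_k^2}\Big|\le\frac{\rho}{u^2|z|},\qquad\text{while}\qquad\sum_{u\le t_k\le2T}\frac1{t_k^2}\ge\frac{\rho}{8\pi u}.$$
Consequently, if $\tau|z|\ge8\pi/\varepsilon$, then by (7),
$$E\{G_\xi(x+z)-G_\xi(x)\}^2\ge2(1-\varepsilon)\sum_{t_k\ge\tau}\gamma_k^2\ge2(1-\varepsilon)^2\{\overline V(L)-\overline V(\log\tau)\}. \tag{13}$$

Let $e_q$ be the expected maximum of $q$ independent standard normal variables. Choose $q$ so large that $e_q\ge(1-\varepsilon)\sqrt{2\log(2q)}$. Put $l_i=l_0+i\log(2q)$, where $e^{l_0}=\max\{\tau_0,16\pi/(\varepsilon\rho)\}$. Let $J$ be the largest integer with $l_{J+1}\le L$. Consider the points
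$$x=\rho\sum_{i=1}^Jd_i(2q)^{-i}\in[0,\rho/2],\qquad d_i\in\{0,\dots,q-1\}.$$
Two points whose digits first differ at position $i$ are at least $(\rho/2)(2q)^{-i}$ apart. So (13) applies to them with $\tau=e^{l_i}$.

Regard these points as the leaves of a $q$-ary tree. Give each edge at level $i$ an independent centered normal weight with variance $(1-\varepsilon)^2\{\overline V(l_{i+1})-\overline V(l_i)\}$, and sum the weights along each path. By (13), this process has increment variances no larger than those of $G_\xi$. Its maximum is at least the sum along the path that takes the largest edge at every step. The Sudakov–Fernique and Cauchy–Schwarz inequalities give
$$ES\ge(1-\varepsilon)e_q\sum_{i=1}^J\Big(\int_{l_i}^{l_{i+1}}a^2\Big)^{1/2}\ge(1-\varepsilon)^2\sqrt2\int_{l_1}^{l_{J+1}}a\ge(1-\varepsilon)^2\Gamma(L)-Ca(0).$$
By Lemma 1(iii), $ES\ge(1-O(\varepsilon))\Gamma(L)\to\infty$.

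Finally, apply the first inequality in (13) to any fixed number $q'\ge2$ of equally spaced points. Comparison with independent normal variables gives
$$\varsigma^2\le C_{q'}+2(ES)^2/e_{q'}^2 .$$
Since $q'$ is arbitrary, $\varsigma=o(ES)$. Gaussian concentration then gives $S/ES\to1$ in probability. This proves the uniform assertion. ∎

### Proof of Proposition 1

By (2) and regular variation, $m(t)\sim(\sqrt\pi/2)\,\kappa\,t^{-1}\log^\nu t$. Thus Condition 3 holds and $V'(l)\sim c\,l^{-\nu}$. Integration shows that $V(L)/c$ has the values in the pointwise column of Table 1.

Let $\nu\ge0$. Lemma 1(ii) gives $\Gamma(L)\ge\int_0^L\sqrt{2V'}$. For a large constant $l_*$, the derivative $V'$ is bounded by the nonincreasing function
$$(1+\varepsilon)c\max(l,l_*)^{-\nu}+C\,1\{l\le l_*\}.$$
The integral of this function is concave, so it is its own concave majorant. By the monotonicity in Lemma 1(ii), $\Gamma(L)\sim\sqrt{2c}\int_1^Ll^{-\nu/2}dl$ for $\nu\le2$, and $\Gamma$ is bounded for $\nu>2$.

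Let $\nu<0$. Then $a(0)^2=\sup_{l\le L}V(l)/l\sim V(L)/L$, and
$$\Gamma(L)\ge\frac{\sqrt2}{a(0)}\int_0^La^2\sim\sqrt{2LV(L)}.$$
This matches the upper bound in Lemma 1(ii). So $\Gamma(L)/\sqrt{2c}$ has the values in the last column of Table 1.

For every unbounded entry, the ratio of its values at $\vartheta L$ and at $L$ has a limit as $L\to\infty$, and this limit tends to one as $\vartheta\uparrow1$. The bounds of Theorem 2 therefore match, which proves (a).

The coverage statement in (b) follows from Theorem 2(a) and Markov's inequality. The converse follows by applying Theorem 2(b) to the midpoint of the band. ∎
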